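# A Direct Proof of a Necessary Nondomination Condition in Multiobjective Optimization with Variable Ordering Structures

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Bao's necessary condition for nondominated solutions of constrained set-valued problems in Asplund spaces. The hypotheses are those of the original theorem: locally closed data, an ordering structure with closed and asymptotically closed graph, two normal compactness assumptions, and two qualification conditions. The proof treats one convex penalty function by Ekeland's principle and Fabian's sum rule, and then takes one weak* limit. It uses no extremal system and no version of the extremal principle. It also justifies a passage to the mixed coderivative that, as an example shows, does not follow from the limiting relations of the original proof alone.

**Keywords** Variational analysis · Set-valued optimization · Variable ordering structures · Nondominated solutions · Coderivatives · Penalization

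**Mathematics Subject Classification (2010)** 49J52 · 49J53 · 90C29

## 1 Introduction

The generalized differentiation of Mordukhovich [15, 16] provides a common language for optimality conditions in nonconvex problems. Such conditions are usually derived by arranging the data into an extremal system of sets and applying a suitable form of the extremal principle. Bao [1] took this route for multiobjective problems whose ordering changes from point to point. We show that the main theorem of [1] can be reached more quickly without it.

The problem is

$$\text{nondominate}\quad F(x)\quad\text{subject to}\quad x\in\Omega\quad\text{with respect to}\quad \mathbf D. \tag{P}$$

Here $F:X\rightrightarrows Z$ acts between Banach spaces and $\Omega\subset X$. The *variable ordering structure* $\mathbf D:Z\rightrightarrows Z$ assigns to each $z$ a set containing the origin, which need not be convex or a cone. Its *upper-level-set mapping* is $\mathbf P(z):=z+\mathbf D(z)$.

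**Definition 1** (Nondominated solutions) A pair $(\bar x,\bar z)\in\operatorname{gph}F$ with $\bar x\in\Omega$ is a *nondominated solution* of (P) if no $z\in F(\Omega)\setminus\{\bar z\}$ satisfies $\bar z\in\mathbf P(z)$.

The notion goes back to Yu [18]. Early necessary conditions for special families of cones are due to Engau [13] and to Eichfelder and Ha [11]. The following works are closer to our subject.

- Bao and Mordukhovich [5] treated single-valued costs and convex cone-valued structures. They applied the approximate extremal principle to three sets.
- Bao [1, Theorem 1] allowed set-valued costs and replaced the cone assumptions by asymptotic closedness. His proof applies the exact extremal principle in product spaces to two sets. We know of no other proof of this theorem.
- Durea, Strugariu and Tammer [10], and the same authors with Günther [9], used the incompatibility of optimality and openness for cone-valued structures. Bao, Huerga, Jiménez and Novo [2] used nonlinear scalarization for single-valued costs.
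- Cuong, Kruger and Thao [7, 8] extended the extremal principle to families of sets and to sequences. In [7] they obtained fuzzy multiplier rules for general preferences.

The proof in [1] has several layers. Ekeland's principle and Fabian's sum rule give the approximate extremal principle. A weak* limit turns that into the exact principle in product spaces. To apply the latter, one builds an extremal system and translates the hypotheses into partial and strong partial normal compactness with respect to groups of coordinates. The result is a nonzero triple of dual vectors, and a second argument must show that one particular component is nonzero. That argument needs the sequences which the exact principle has already discarded; see Example 1.

We keep only the two basic tools and apply them to the residual of the domination relations. A subgradient of the residual supplies one normalized sequence of multipliers for $F$, $\Omega$ and $\mathbf P$ at once. A single nontriviality argument then finishes the proof, using each compactness and qualification hypothesis once.

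The ingredients are not new. Combining Ekeland's principle with Fabian's rule is the method by which Mordukhovich and Shao [17] proved the extremal principle in Asplund spaces; see also [6]. Reading optimality as a failure of openness is the viewpoint of [9, 10], and our limit argument follows a pattern familiar from [3, 15]. Fabian's rule and the approximate extremal principle both characterize Asplund spaces [15]. Thus the gain lies in the removal of the intermediate results and notions, rather than in a logically weaker foundation.

Section 2 records the definitions and the results that we quote. Section 3 contains the proof and the example. Products of Banach spaces carry the sum norm, so their duals carry the maximum norm. We write $\mathbb B^*$ for the closed dual unit ball and $\xrightarrow{w^*}$ for weak* convergence.

## 2 Tools from Variational Analysis

From now on $X$ and $Z$ are Asplund spaces. Finite products of Asplund spaces are Asplund, and bounded sequences in their duals have weak* convergent subsequences [15, Sect. 2.2].

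Let $S$ be a subset of an Asplund space $E$. The *Fréchet normal cone* $\hat N(s;S)$ at $s\in S$ consists of all $\xi\in E^*$ such that

$$\langle\xi,s'-s\rangle\le o(\|s'-s\|)\quad\text{as } s'\to s \text{ in } S.$$

This cone depends only on the part of $S$ near $s$. The components of a Fréchet normal to a product are Fréchet normals to the factors, as one sees by varying one factor at a time.

Call $\{\xi_k\}\subset E^*$ a *normal sequence* to $S$ at $\bar s\in S$ if $\xi_k\in\hat N(s_k;S)$ for some $s_k\to\bar s$ in $S$. The *limiting normal cone* $N(\bar s;S)$ is the set of weak* limits of such sequences. For $(\bar x,\bar z)\in\operatorname{gph}F$, the *normal coderivative* is

$$D_N^*F(\bar x,\bar z)(w^*):=\{x^*\in X^*\mid (x^*,-w^*)\in N((\bar x,\bar z);\operatorname{gph}F)\}.$$

The *mixed coderivative* $D_M^*F(\bar x,\bar z)(w^*)$ consists of those $x^*$ for which some normal sequence $\{(x_k^*,-w_k^*)\}$ to $\operatorname{gph}F$ at $(\bar x,\bar z)$ satisfies $x_k^*\xrightarrow{w^*}x^*$ and $\|w_k^*-w^*\|\to0$.

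A set is *sequentially normally compact* (SNC) at a point if every weak* null normal sequence there is norm null. A mapping is SNC if its graph is. The mapping $F$ is *partially SNC* (PSNC) at $(\bar x,\bar z)$ if every normal sequence $\{(x_k^*,-w_k^*)\}$ to its graph at that point satisfies

$$\big[\,x_k^*\xrightarrow{w^*}0\ \text{ and }\ \|w_k^*\|\to0\,\big]\ \Longrightarrow\ \|x_k^*\|\to0.$$

We say that $\{\xi_k\}$ is *almost normal* to $S$ at $\bar s$ if $\operatorname{dist}(\xi_k;\hat N(s_k;S))\to0$ for some $s_k\to\bar s$ in $S$. Such a sequence differs from a normal sequence by a norm null one, which affects neither weak* nor norm limits. Hence *almost normal sequences may replace normal sequences in all the definitions above*.

We use two classical results, in the following special forms. The symbol $\partial$ denotes the subdifferential of convex analysis.

**Ekeland's principle** [12]. *Let $C$ be a closed subset of a Banach space, and let $\varphi:C\to[0,\infty)$ be continuous. If $\bar p\in C$, $\varepsilon>0$ and $\varphi(\bar p)\le\varepsilon^2$, then some $q\in C$ with $\|q-\bar p\|\le\varepsilon$ minimizes $\varphi+\varepsilon\|\cdot-q\|$ over $C$.*

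**Fabian's sum rule** ([14]; see [15, Theorem 2.33(b)]). *Let $C$ be a closed subset of an Asplund space $E$. Suppose that $q\in C$ minimizes a convex Lipschitz function $\psi:E\to\mathbb R$ over $C$. Then for each $\eta>0$ there are points $q'\in E$ and $p\in C$ within distance $\eta$ of $q$, and a subgradient $\xi\in\partial\psi(q')$, such that $\operatorname{dist}(-\xi;\hat N(p;C))\le\eta$.*

Neither result involves an ordering or normal compactness, and neither provides a nonzero multiplier. Fabian's proof predates the extremal principle in Asplund spaces and does not depend on it.

## 3 Multipliers in Constrained Multiobjective Nondomination Problems

The geometric assumption on the ordering structure comes from [4].

**Definition 2** (Asymptotic closedness) A set $\Xi$ in a Banach space is *asymptotically closed* at $\bar s\in\operatorname{cl}\Xi$ if $\operatorname{cl}\Xi+d_k\subset\Xi\setminus\{\bar s\}$ for some sequence $d_k\to0$.

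Assumptions on $\mathbf D$ pass to $\mathbf P$ by a change of variables. The linear isomorphism $(z,d)\mapsto(z,z+d)$ takes $\operatorname{gph}\mathbf D$ onto $\operatorname{gph}\mathbf P$ and $(\bar z,0)$ to $(\bar z,\bar z)$. Its adjoint $(w^*,-z^*)\mapsto(w^*-z^*,-z^*)$ matches the corresponding Fréchet normals, and it is a homeomorphism for both the norm and the weak* topology. Therefore closedness, asymptotic closedness and the SNC property transfer from one graph to the other, and

$$D_N^*\mathbf P(\bar z,\bar z)(z^*)=z^*+D_N^*\mathbf D(\bar z,0)(z^*). \tag{1}$$

**Proposition 1** (Approximate multipliers at nondominated solutions) *Let $X$ and $Z$ be Asplund, and let $(\bar x,\bar z)$ be a nondominated solution of* (P). *Suppose that $\operatorname{gph}F$ and $\Omega$ are locally closed around $(\bar x,\bar z)$ and $\bar x$, respectively, and that $\operatorname{gph}\mathbf D$ is closed and is asymptotically closed at $(\bar z,0)$. Then there are unit vectors $(x_k^*,w_k^*,z_k^*)\in X^*\times Z^*\times Z^*$ such that*

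$$\begin{aligned}
&\{(x_k^*,-w_k^*)\} &&\text{is almost normal to } \operatorname{gph}F \text{ at } (\bar x,\bar z),\\
&\{-x_k^*\} &&\text{is almost normal to } \Omega \text{ at } \bar x,\\
&\{(w_k^*,-z_k^*)\} &&\text{is almost normal to } \operatorname{gph}\mathbf P \text{ at } (\bar z,\bar z).
\end{aligned} \tag{2}$$

*Proof* Take $(b_k,c_k)\to0$ with $\operatorname{gph}\mathbf P+(b_k,c_k)\subset\operatorname{gph}\mathbf P\setminus\{(\bar z,\bar z)\}$. Put

$$S:=\operatorname{gph}F\times\Omega\times\operatorname{gph}\mathbf P,\qquad \bar p:=(\bar x,\bar z,\bar x,\bar z,\bar z)\in S.$$

For $p=(x,z,y,u,v)\in X\times Z\times X\times Z\times Z$ define

$$Lp:=(y-x,\ z-u,\ v),\qquad a_k:=(0,\ b_k,\ \bar z-c_k),\qquad \varphi_k(p):=\|Lp-a_k\|.$$

The residual $\varphi_k$ is positive on $S$. Indeed, if $p\in S$ and $Lp=a_k$, then $x=y\in\Omega$, $z\in F(x)$, and

$$(z,\bar z)=(u,v)+(b_k,c_k)\in\operatorname{gph}\mathbf P\setminus\{(\bar z,\bar z)\},$$

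contrary to Definition 1. On the other hand, $a_k\to L\bar p$. Thus the positive numbers $\varepsilon_k:=\varphi_k(\bar p)^{1/2}$ tend to zero.

Choose a closed ball $B$ with center $\bar p$ and radius $r>0$ such that $S\cap B$ is closed, and consider only those $k$ with $2\varepsilon_k<r$. By Ekeland's principle, some $q_k\in S\cap B$ with $\|q_k-\bar p\|\le\varepsilon_k$ minimizes

$$\psi_k:=\varphi_k+\varepsilon_k\|\cdot-q_k\|$$

over $S\cap B$. Apply Fabian's rule with $\eta\le\varepsilon_k$ so small that $\varphi_k>0$ at all points within distance $\eta$ of $q_k$. We obtain $p_k\in S$, a point $q_k'$, and $\xi_k\in\partial\psi_k(q_k')$ with

$$\|p_k-\bar p\|\le2\varepsilon_k,\qquad Lq_k'\ne a_k,\qquad \operatorname{dist}(-\xi_k;\hat N(p_k;S))\le\varepsilon_k.$$

Here $S$ replaces $S\cap B$ because $p_k$ is interior to $B$.

The subgradients of a norm at a nonzero point are unit vectors. The convex sum and chain rules therefore give $\xi_k\in L^*(x_k^*,w_k^*,z_k^*)+\varepsilon_k\mathbb B^*$ for some unit vector $(x_k^*,w_k^*,z_k^*)$. Consequently,

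$$-L^*(x_k^*,w_k^*,z_k^*)=(x_k^*,-w_k^*,\ -x_k^*,\ w_k^*,-z_k^*)$$

lies within $2\varepsilon_k$ of $\hat N(p_k;S)$. Reading this on the three factors of $S$ gives (2). □

We can now prove [1, Theorem 1]. In (3) below we correct an evident misprint of [1, (20)], where $N(\bar z;\Omega)$ stands in place of $N(\bar x;\Omega)$.

**Theorem 1** (Bao's necessary nondomination condition) *Let $X$ and $Z$ be Asplund, and let $(\bar x,\bar z)$ be a nondominated solution of* (P) *under the closedness and asymptotic closedness assumptions of Proposition 1. Suppose that*

(a) *$\mathbf D$ is SNC at $(\bar z,0)$;*

(b) *$\Omega$ is SNC at $\bar x$, or $F$ is PSNC at $(\bar x,\bar z)$.*

*Suppose also that the mixed qualification condition*

$$D_M^*F(\bar x,\bar z)(0)\cap(-N(\bar x;\Omega))=\{0\} \tag{3}$$

*and the fixed point condition*

$$-z^*\in D_N^*\mathbf D(\bar z,0)(z^*)\ \Longrightarrow\ z^*=0 \tag{4}$$

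*hold. Then there exist $z^*\in Z^*$ and a nonzero $w^*\in D_N^*\mathbf P(\bar z,\bar z)(z^*)=z^*+D_N^*\mathbf D(\bar z,0)(z^*)$ with*

$$0\in D_N^*F(\bar x,\bar z)(w^*)+N(\bar x;\Omega). \tag{5}$$

*Proof* Along a subsequence, the unit vectors of Proposition 1 converge weak* to some $(x^*,w^*,z^*)$. By (2),

$$x^*\in D_N^*F(\bar x,\bar z)(w^*),\qquad -x^*\in N(\bar x;\Omega),\qquad w^*\in D_N^*\mathbf P(\bar z,\bar z)(z^*). \tag{6}$$

This gives (5), and it remains to show that $w^*\ne0$. Suppose that $w^*=0$.

1. By (1), (4) and the last inclusion in (6), $z^*=0$.
2. The sequence $\{(w_k^*,-z_k^*)\}$ is thus weak* null, and it is almost normal to $\operatorname{gph}\mathbf P$. By (a), $\|w_k^*\|\to0$ and $\|z_k^*\|\to0$.
3. Since $w_k^*\to0$ in norm, the first line of (2) gives $x^*\in D_M^*F(\bar x,\bar z)(0)$. By (3) and (6), $x^*=0$.
4. Now $x_k^*\xrightarrow{w^*}0$ and $\|w_k^*\|\to0$. By (2), either alternative in (b) gives $\|x_k^*\|\to0$.

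Hence a sequence of unit vectors tends to zero in norm, which is impossible. □

*Remark 1* (Other sufficient conditions) Nondomination and asymptotic closedness served only to produce points $a_k\to L\bar p$ outside $L(S\cap B)$. Both proofs therefore apply whenever $S$ is locally closed around $\bar p$ and $L\bar p\notin\operatorname{int}L(S\cap B)$ for some ball $B$ centered at $\bar p$. In particular, $\operatorname{gph}\mathbf D$ need only be locally closed around $(\bar z,0)$, and nondomination need only be tested on feasible pairs near $(\bar x,\bar z)$.

The alternatives to the asymptotic closedness of $\operatorname{gph}\mathbf D$ in [1, Remark 1(a), (b)] require only another choice of $a_k$.

(a) Suppose that $\operatorname{gph}F+(b_k,c_k)\subset\operatorname{gph}F\setminus(X\times\{\bar z\})$ with $(b_k,c_k)\to0$ in $X\times Z$. Take $a_k:=(b_k,-c_k,\bar z)$.

(b) Suppose that $F=f$ is single-valued, $f^{-1}(\bar z)=\{\bar x\}$, and $\Omega+b_k\subset\Omega\setminus\{\bar x\}$ with $b_k\to0$. Take $a_k:=(-b_k,0,\bar z)$.

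In either case, a solution $p\in S$ of $Lp=a_k$ would satisfy $u\in F(\Omega)\setminus\{\bar z\}$ and $\bar z\in\mathbf P(u)$, contrary to Definition 1.

We close by explaining why the sequences are kept until the end. The exact extremal principle, as applied in [1], yields a nonzero triple satisfying (6). To exclude $w^*=0$, the proof there passes from $x^*\in D_N^*F(\bar x,\bar z)(0)$ to $x^*\in D_M^*F(\bar x,\bar z)(0)$. The next example, modeled on [15, Example 1.35], shows that (6) and the hypotheses of Theorem 1 do not justify this passage.

*Example 1* Let $X=\mathbb R$, $Z=\ell^2$ with its standard basis $\{e_n\}$, and $\Omega=\{0\}$. Put

$$\mathbf D(z)\equiv\{d\mid\langle d,e_1\rangle\ge0\},\qquad f(x):=\sum_{n=1}^\infty\max\{0,\ 2^{-n}-|x-3\cdot2^{-n}|\}\,e_n.$$

The summands are supported on nonoverlapping intervals, so $f$ is Lipschitz with constant 1. The pair $(0,0)$ is the only feasible one and is therefore nondominated.

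The graph of $\mathbf D$ is a closed half-space whose normals are the nonnegative multiples of $(0,-e_1)$. It is thus asymptotically closed and SNC at the origin, and (4) holds. Condition (b) holds because $X=\mathbb R$. Condition (3) holds because $D_M^*f(0)(0)=\{0\}$ for a Lipschitz mapping [15, Theorem 1.44].

At $x_n:=5\cdot2^{-n-1}$ we have $f'(x_n)=e_n$, so $(1,-e_n)\in\hat N((x_n,f(x_n));\operatorname{gph}f)$. Since $e_n\to0$ weakly, $1\in D_N^*f(0)(0)$. As $N(0;\Omega)=\mathbb R$, the nonzero triple $(x^*,w^*,z^*)=(1,0,0)$ satisfies (6), although $w^*=0$ and $x^*\notin D_M^*f(0)(0)$.

Such a triple cannot arise as a limit of the sequences in (2). There the same $w_k^*$ appears in the normals to $\operatorname{gph}F$ and to $\operatorname{gph}\mathbf P$, so the norm convergence obtained from $\mathbf P$ in step 2 is available for $F$ in step 3.

## References

1. Bao, T.Q.: Extremal systems for sets and multifunctions in multiobjective optimization with variable ordering structures. Vietnam J. Math. **42**, 579–593 (2014)
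2. Bao, T.Q., Huerga, L., Jiménez, B., Novo, V.: Necessary conditions for nondominated solutions in vector optimization. J. Optim. Theory Appl. (2020). doi:10.1007/s10957-020-01732-8
3. Bao, T.Q., Mordukhovich, B.S.: Relative Pareto minimizers for multiobjective problems: existence and optimality conditions. Math. Program. **122**, 301–347 (2010)
4. Bao, T.Q., Mordukhovich, B.S.: Set-valued optimization in welfare economics. Adv. Math. Econ. **13**, 113–153 (2010)
5. Bao, T.Q., Mordukhovich, B.S.: Necessary nondomination conditions in set and vector optimization with variable ordering structures. J. Optim. Theory Appl. **162**, 350–370 (2014)
6. Bui, H.T., Kruger, A.Y.: Extremality, stationarity and generalized separation of collections of sets. arXiv:1808.05740 (2018)
7. Cuong, N.D., Kruger, A.Y., Thao, N.H.: Extremality of families of sets and set-valued optimization. arXiv:2407.20473 (2024)
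8. Cuong, N.D., Kruger, A.Y., Thao, N.H.: Sequential extremal principle: refinements and applications. arXiv:2609.11232 (2026)
9. Durea, M., Günther, C., Strugariu, R., Tammer, C.: Necessary conditions for approximate solutions of vector and set optimization problems with variable domination structure. arXiv:2503.06681 (2025)
10. Durea, M., Strugariu, R., Tammer, C.: On set-valued optimization problems with variable ordering structure. J. Glob. Optim. **61**, 745–767 (2015)
11. Eichfelder, G., Ha, T.X.D.: Optimality conditions for vector optimization problems with variable ordering structures. Optimization **62**, 597–627 (2013)
12. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
13. Engau, A.: Variable preference modeling with ideal-symmetric convex cones. J. Glob. Optim. **42**, 295–311 (2008)
14. Fabian, M.: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ. Carolin. Math. Phys. **30**, 51–56 (1989)
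15. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I: Basic Theory. Springer, Berlin (2006)
16. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, II: Applications. Springer, Berlin (2006)
17. Mordukhovich, B.S., Shao, Y.: Extremal characterizations of Asplund spaces. Proc. Am. Math. Soc. **124**, 197–205 (1996)
18. Yu, P.L.: Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives. J. Optim. Theory Appl. **14**, 319–377 (1974)
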